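# The Four Convergence Rates of Matrix Sum-of-Squares Relaxations for Affine Robust LMIs on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matrix sum-of-squares relaxations of Scherer and Hol for a linear matrix inequality (LMI) that depends affinely on a parameter in a fixed full-dimensional polytope. For every such polytope we determine how the worst-case error, taken over normalized data of all matrix sizes, decays with the relaxation order $r$. Exactly four cases occur. The error is zero for simplices and parallelograms, $r^{-\Theta(r)}$ for all other products of simplices, $e^{-\Theta(r)}$ for all other simple polytopes, and $\Theta(r^{-2})$ for non-simple polytopes. In dimension at least three, every polytope except the simplex carries an LMI for which no order is exact. Finite convergence even fails on a nonempty open set of robust semidefinite programs.

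## 1 Introduction

A basic task in robust control is to verify that a symmetric matrix $F(x)=F_0+x_1F_1+\cdots+x_nF_n$ is positive semidefinite on a polytope

$$G=\{x\in\mathbb R^n:\ g_1(x)\ge0,\ldots,g_m(x)\ge0\}.$$

Here the $g_i$ are affine, and $G$ is always compact with nonempty interior. The task is NP-hard already for a cube [3]. Scherer and Hol [14] showed how to approach it without knowing the vertices of $G$. Put $g_0=1$ and let

$$\mathcal M_r=\Big\{\sum_{i=0}^m g_iR_i^TR_i:\ R_i\text{ polynomial matrices of degree at most }r\Big\}.$$

Membership in $\mathcal M_r$ is a semidefinite feasibility problem. By [14, Theorems 1 and 2], every symmetric polynomial matrix that is positive definite on $G$ belongs to some $\mathcal M_r$. The resulting sum-of-squares (sos) relaxations are therefore asymptotically exact.

This leaves open whether they become exact at a finite order and, if not, how fast they converge. Call a symmetric affine matrix $F$ *normalized* if $0\preceq F\preceq I$ on $G$, and define

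$$\varepsilon_r(F)=\inf\{\varepsilon\ge0:\ F+\varepsilon I\in\mathcal M_r\},\qquad \gamma_r=\sup_F\,\varepsilon_r(F). \tag{1}$$

The supremum runs over normalized matrices of all sizes. We determine the type of decay of $\gamma_r$ for every polytope, with matching upper and lower bounds. For scalar $F$ the error is zero by Farkas' lemma, so the question is specific to matrices.

Order zero is well understood. It is the relaxation in the matrix cube theorem of Ben-Tal and Nemirovski [3], and Fritz, Netzer and Thom [7] proved that it is exact for all sizes only if $G$ is a simplex. Higher orders have been applied to containment problems in [12]. The general degree bound of Huang [10] gives the error $O(r^{-1/10})$ on polytopes, and Fang and Fawzi [6] obtain $O(r^{-2})$ for matrix forms on a sphere. For scalar polynomials, sharp worst-case rates have recently been announced in [4], including $O(r^{-2})$ under a linear error bound and $\Theta(r^{-4})$ under linear independence of the active constraints. Finite [13] and exponential [1] convergence are known in scalar settings under nondegeneracy conditions at the minimizers. The fast rates below need no such conditions: they hold uniformly in the data and depend only on the geometry of $G$. All rates concern a fixed $G$, and we do not track how the constants depend on it.

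Section 2 states the classification and settles the exact cases. Section 3 constructs the certificates that give the upper bounds. Section 4 gives three obstructions, one for each nonzero rate. Section 5 treats robust semidefinite programs and shows that the generic finite convergence of scalar polynomial optimization [13] does not extend to them.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They depend on $G$ and on objects fixed in the argument, but never on the order $r$, on a degree parameter $N$, or on a varying normalized matrix and its size. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the unit vectors and $T_N$ for the Chebyshev polynomials. For a polynomial or power series $E=\sum E_\alpha x^\alpha$ we put $|E|=\sum\|E_\alpha\|$; this norm is submultiplicative. A polytope in $\mathbb R^n$ is *simple* if each vertex lies on exactly $n$ facets. Products of simplices are understood up to affine isomorphism.

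## 2 The four rates

**Theorem 1** *Let $G$ be a compact polytope with nonempty interior. There exist $c,C>0$ such that the following holds for all sufficiently large $r$.*

* *(a) If $G$ is a simplex or a parallelogram, then $\gamma_r=0$. This holds already for $r\ge1$.*
* *(b) If $G$ is any other product of simplices, then $r^{-Cr}\le\gamma_r\le r^{-cr}$.*
* *(c) If $G$ is simple but not a product of simplices, then $e^{-Cr}\le\gamma_r\le e^{-cr}$.*
* *(d) If $G$ is not simple, then $c\,r^{-2}\le\gamma_r\le C\,r^{-2}$.*

For $n\ge3$, boxes fall under (b) and $\ell_1$-balls under (d). Pentagons fall under (c).

The proof also shows the effect of allowing products of constraints. Let $\mathcal P_r\supset\mathcal M_r$ consist of all sums $\sum_J g_JR_J^TR_J$ with $\deg R_J\le r$, where $g_J=\prod_{i\in J}g_i$ for $J\subset\{1,\ldots,m\}$. If $\mathcal P_r$ replaces $\mathcal M_r$ in (1), then the error in case (b) becomes zero, while (c) and (d) remain valid.

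The supremum in (1) allows the instance to change with $r$. The next result concerns single instances.

**Theorem 2** *Let $n\ge3$. Every symmetric affine matrix that is positive semidefinite on $G$ belongs to some $\mathcal M_r$ if and only if $G$ is a simplex.*

Both proofs are completed in Section 4. We first collect some rules of calculation.

By Farkas' lemma, an affine function that is nonnegative on $G$ is a nonnegative combination of $g_0,\ldots,g_m$. Hence $\mathcal M_r$ depends only on $G$. We may assume that $g_1,\ldots,g_m$ correspond bijectively to the facets and that $g_i\le1$ on $G$. In Sections 2 and 3 we choose coordinates with $G\subset[-1,1]^n$.

In each matrix size, $\mathcal M_r$ is a closed convex cone, because a bound on an element bounds every $R_i$ on a ball in the interior of $G$. If $P\in\mathcal M_r$ and $\deg R\le N$, then $R^TPR\in\mathcal M_{r+N}$. Likewise $PR^TR\in\mathcal M_{r+N}$ if $P$ or $R^TR$ is scalar. We also use that a univariate polynomial matrix that is positive semidefinite on $\mathbb R$ is sos [5].

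**Lemma 3** *Let $F$ be symmetric and affine. Let $p,w,w_1,\ldots,w_m$ be univariate polynomials of degree at most $N$, where $N\ge1$. Assume that $w,w_1,\ldots,w_m$ are nonnegative on $\mathbb R$ and at most $1$ on $[0,1]$.*

* *(i) If $a<b$, if $F-aI$ and $bI-F$ lie in $\mathcal M_\rho$, and if $p\ge0$ on $[a,b]$, then $p(F)\in\mathcal M_{\rho+N}$.*
* *(ii) If $\eta\ge0$ and $p\ge-\eta$ on $[0,1]$, then $p(g_i)\prod_{l\ne i}w_l(g_l)+\eta\in\mathcal M_{CN}$ for $i=1,\ldots,m$.*
* *(iii) If $w\ge\kappa\ge0$ on $[0,1]$ and $W=\prod_{i=1}^m w(g_i)$, then for every $\beta>0$*
$$(1-W)F+\tfrac12(1-\kappa^m)(\beta I+F^2/\beta)\in\mathcal M_{CN}.$$
* *(iv) If $E$ is a symmetric polynomial matrix of degree at most $N$, then $|E|I+E\in\mathcal M_N$.*

**Proof.** (i) The Markov–Lukács theorem and the identity
$$(b-a)(t-a)(b-t)=(t-a)^2(b-t)+(b-t)^2(t-a)$$
give $p=\sigma_0+(t-a)\sigma_1+(b-t)\sigma_2$ with sos polynomials $\sigma_j$ of degree at most $N$. Substitute $t=F$.

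(ii) Let $\Pi=\prod_{l\ne i}w_l(g_l)$. Each factor is sos, and $1-w_l(g_l)\in\mathcal M_N$ by (i). Telescoping gives $1-\Pi\in\mathcal M_{CN}$. The expression in question equals $(p(g_i)+\eta)\Pi+\eta(1-\Pi)$.

(iii) Telescoping shows in the same way that $1-W$ and $W-\kappa^m$ lie in $\mathcal M_{CN}$. After multiplication by $2\beta$, the expression equals
$$(1-W)(F+\beta I)^2+(W-\kappa^m)(F^2+\beta^2I).$$

(iv) The identity used in (i) gives $1-x_i^2\in\mathcal M_1$. By telescoping, $1-x^{2\alpha}\in\mathcal M_N$ for monomials $x^\alpha$ of degree at most $N$. Therefore $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+1-x^{2\alpha}\in\mathcal M_N$. Now sum the identities
$$\|E_\alpha\|I+E_\alpha x^\alpha=\tfrac12\sum_\pm(\|E_\alpha\|I\pm E_\alpha)(1\pm x^\alpha).\qquad\blacksquare$$

The coefficients of a normalized $F$ are bounded in norm by a constant. By (iv) we can thus fix $L\ge1$ such that

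$$LI\pm F\in\mathcal M_2,\qquad LI-F^2\in\mathcal M_2\qquad\text{for all normalized }F. \tag{2}$$

**Proof of Theorem 1(a).** If $G$ is a simplex with barycentric coordinates $b_v$, then $F=\sum_vb_vF(v)\in\mathcal M_0$.

Let $G=[-1,1]^2$. Since $0\preceq F\preceq2F_0$ on $G$, we may remove the kernel of $F_0$ and achieve $F_0=I$ by a congruence. Positivity at the vertices says that $P=F_1+F_2$ and $Q=F_1-F_2$ are contractions. Symmetric contractions are convex combinations of symmetric orthogonal matrices, so it suffices to treat $P^2=Q^2=I$. Then $F_1F_2+F_2F_1=0$ and $F_1^2+F_2^2=I$, whence
$$2F=F^2+(1-x_1^2)F_1^2+(1-x_2^2)F_2^2\in\mathcal M_1.\qquad\blacksquare$$

## 3 SOS representations of affine matrices with degree bounds

Throughout this section $F$ is normalized.

**Theorem 4** *For large $r$ we have $\gamma_r\le Cr^{-2}$ on every polytope, $\gamma_r\le e^{-cr}$ on every simple polytope, and $\gamma_r\le r^{-cr}$ on every product of simplices.*

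We prove the three bounds in this order. The first two use products of univariate sos kernels, a device familiar from the polynomial kernel method, in particular from [8]. For the first bound the kernel has only constant relative accuracy. We compensate for this with polynomials in $F$ itself.

**Lemma 5** *For $\tau\in(0,\infty)^m$ put $Q_\tau=\sum_{i=1}^m(g_i-\tau_i)^2/\tau_i$. There is a constant $C$, independent of $\tau$, such that $F+CQ_\tau I$ is sos.*

**Proof.** Write $\hat g_i$ and $\hat F$ for the linear parts. Let $y$ minimize $Q_\tau$ on $\mathbb R^n$, with value $q$. Then
$$Q_\tau(y+h)=q+\sum_i\hat g_i(h)^2/\tau_i.$$
Since $|g_i(y)-\tau_i|\le\sqrt{q\tau_i}\le(q+\tau_i)/2$, we have $g_i(y)\ge(\tau_i-q)/2$.

Fix an interior point $x^\circ$ of $G$ and $C_1>0$ with $g_i(x^\circ)\ge1/C_1$ for all $i$. If all $g_i(x)\ge-q$, then $(x+C_1qx^\circ)/(1+C_1q)\in G$, and hence $F(x)+C_1qI\succeq0$. With $B=F(y)+C_1qI$ we obtain

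$$B+\hat F(h)\succeq0\quad\text{whenever }|\hat g_i(h)|\le\tau_i/2\text{ for all }i. \tag{3}$$

Order the constraints so that $\tau_1\le\cdots\le\tau_m$. Select a basis $\hat g_{i_1},\ldots,\hat g_{i_n}$ by keeping each form that is not in the span of its predecessors, and let $d_1,\ldots,d_n$ be the dual basis. Then $\hat g_i(d_l)=0$ for $i<i_l$. Only finitely many bases can arise, so $|\hat g_i(d_l)|\le K$ and $\|\hat F(d_l)\|\le K$ for a constant $K$.

We claim that
$$P_l(s)=B/n+s\hat F(d_l)+2nK^2s^2\tau_{i_l}^{-1}I\succeq0\qquad\text{for all }s\in\mathbb R.$$
For $|s|\le\tau_{i_l}/(2nK)$ this follows from (3) with $h=nsd_l$. For larger $|s|$ the last term dominates the second, and $B\succeq0$. Thus $P_l$ is sos.

Put $s_l=\hat g_{i_l}(x-y)$, so that $x-y=\sum_ls_ld_l$. For $C\ge\max(C_1,2nK^2)$, the difference $F+CQ_\tau I-\sum_lP_l(s_l)$ is a nonnegative combination of $qI$ and the matrices $\hat g_i(x-y)^2I$. ∎

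**Lemma 6** *There is $a\in(0,1)$ such that $(F+a\beta I)(F+a^{-1}\beta I)\in\mathcal M_{C/\sqrt\beta}$ for all $\beta\in(0,L]$.*

**Proof.** Let $\xi_j=\cos\theta_j$, with $\theta_j=(2j-1)\pi/(2N)$, be the zeros of $T_N$. Let $\ell_j$ be the corresponding Lagrange polynomials. On $[-1,1]$ we have

$$|\ell_j(\xi)(\xi-\xi_j)|=\frac{|T_N(\xi)|\sin\theta_j}{N},\qquad \sum_j\ell_j(\xi)^2\le2,\qquad \max_j|\ell_j(\xi)|\ge\frac1\pi. \tag{4}$$

The first relation is the formula for $\ell_j$. The second holds because discrete orthogonality gives $\sum_j\ell_j^2=(1+2\sum_{k=1}^{N-1}T_k^2)/N$. For the third, write $\xi=\cos\theta$ and choose $j$ with $|\theta-\theta_j|\le\pi/(2N)$. Then $|T_N(\xi)|\ge2N|\theta-\theta_j|/\pi$. Moreover $|\xi-\xi_j|\le2|\theta-\theta_j|\sin\theta_j$, since $\sin\theta_j\ge1/N$. Now use the first relation.

Put $\tau_j=(1+\xi_j)/2$ and $s_j(t)=\ell_j(2t-1)^4/4$. From (4) and $\sin^2\theta_j\le4\tau_j$ we get, on $[0,1]$,
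$$\kappa:=\frac1{4\pi^4}\le w(t):=\sum_js_j(t)\le1,\qquad z(t):=\sum_js_j(t)\frac{(t-\tau_j)^2}{\tau_j}\le\frac1{N^2}.$$

Apply Lemma 5 to $(\tau_{j_1},\ldots,\tau_{j_m})$, multiply by $\prod_is_{j_i}(g_i)$, and sum over all $(j_1,\ldots,j_m)$. With $W=\prod_iw(g_i)$ this gives
$$WF+C\sum_iz(g_i)\prod_{l\ne i}w(g_l)\,I\in\mathcal M_{CN}.$$
Lemma 3(ii) with $p=-z$ yields $WF+CN^{-2}I\in\mathcal M_{CN}$. Adding Lemma 3(iii), with $\eta=1-\kappa^m<1$, we obtain
$$F+\tfrac\eta2(\beta I+F^2/\beta)+CN^{-2}I\in\mathcal M_{CN}.$$

Fix $a\in(0,1)$ with $\eta':=2/(a+a^{-1})>\eta$. Choose $N$ of order $\beta^{-1/2}$ such that $CN^{-2}\le(\eta'-\eta)\beta/2$. Then $\mathcal M_{CN}$ contains
$$F+\frac{\eta'}2\Big(\beta I+\frac{F^2}\beta\Big)=\frac{\eta'}{2\beta}(F+a\beta I)(F+a^{-1}\beta I).\qquad\blacksquare$$

**Proof of Theorem 4 for arbitrary polytopes.** Put $\nu=(1+a)/2$. We show that, for $\rho\ge2$ and $0<\beta\le L$,

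$$F+\beta I\in\mathcal M_\rho\quad\Longrightarrow\quad F+\nu\beta I\in\mathcal M_{\rho+C/\sqrt\beta}. \tag{5}$$

The function $\mu(t)=1-2(t+\beta)/(L+\beta)$ maps $[-\beta,L]$ onto $[-1,1]$, and $\mu(-\beta/a)\ge1+c\beta$. Since $T_N(1+s)\ge1+N^2s$ for $s\ge0$, there is an odd $N\le C/\sqrt\beta$ for which
$$\omega(t)=\frac{1+T_N(\mu(t))}{1+T_N(\mu(-\beta/a))}$$
satisfies $0\le\omega\le\nu-a$ on $[-\beta,L]$.

As $N$ is odd, $\omega(t)\le1$ holds exactly for $t\ge-\beta/a$. Hence the polynomial $\sigma(t)=(1-\omega(t))/(t+\beta/a)$ is nonnegative on $\mathbb R$, and therefore sos. We have
$$t+\nu\beta=\sigma(t)(t+a\beta)(t+\beta/a)+\big[(\nu-a)\beta+\omega(t)(t+a\beta)\big],$$
and the bracket is nonnegative on $[-\beta,L]$. Substitute $t=F$. Lemma 6 applies to the first term, and Lemma 3(i) together with (2) applies to the second. This proves (5).

Start from $\beta=L$ and $\rho=2$, and apply (5) $j$ times. The increments of the order form a geometric series, so $F+L\nu^jI\in\mathcal M_{C\nu^{-j/2}}$. Thus $\gamma_r\le Cr^{-2}$. ∎

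**Proof of Theorem 4 for simple polytopes.** Given $y\in G$, choose affine coordinates $z$ centered at $y$ such that $z_1,\ldots,z_k$ are the constraints active at $y$. This is possible because $G$ is simple. For small $\delta>0$, the simplex
$$\{z:\ z_i\ge0\ (i\le k),\ \ z_i\ge-\delta\ (i>k),\ \ \textstyle\sum_iz_i\le\delta\}$$
lies in $G$ and contains a relative neighborhood of $y$ in $G$. By Lebesgue's number lemma we can therefore fix $\delta\in(0,1]$ such that every cell
$$\{x\in G:\ |g_i(x)-t_i|\le\delta,\ i=1,\ldots,m\},\qquad t\in\mathbb R^m,$$
is contained in a full-dimensional simplex inside $G$.

Partition $[-1,2]$ into finitely many intervals $I_j$ of length at most $\delta$, with midpoints $\tau_j$. Put
$$s_j(t)=\frac1Z\int_{I_j}\Big(1-\frac{(t-u)^2}9\Big)^{2N}du,\qquad Z=\int_{-3}^3\Big(1-\frac{u^2}9\Big)^{2N}du\ge\frac c{\sqrt N}.$$
These polynomials are nonnegative on $\mathbb R$. With $\eta=Ce^{-cN}$, they satisfy on $[0,1]$
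$$1-\eta\le w:=\sum_js_j\le1,\qquad s_j(t)\le\eta\ \text{ if }|t-\tau_j|\ge\delta.$$
In particular $s_j(t)(\delta\pm(t-\tau_j))\ge-2\eta$ on $[0,1]$.

Fix $(j_1,\ldots,j_m)$ and let $s=\prod_is_{j_i}(g_i)$. By Lemma 3(ii),
$$s\cdot(\delta\pm(g_i-\tau_{j_i}))+2\eta\in\mathcal M_{CN}.$$
Choose a simplex in $G$ that contains the cell with $t_i=\tau_{j_i}$. By Farkas' lemma, each of its barycentric coordinates $b_v$ is a nonnegative combination of $g_0,\ldots,g_m$ and the functions $\delta\pm(g_i-\tau_{j_i})$. This includes the case of an empty cell, since then $-1$ is such a combination and $b_v$ is bounded below on $G$. Hence $sb_v+C\eta\in\mathcal M_{CN}$, and
$$sF+(n+1)C\eta I=\sum_v\big[(sb_v+C\eta)F(v)+C\eta(I-F(v))\big]\in\mathcal M_{CN}.$$

The cells, simplices and Farkas coefficients do not depend on $N$. Summing over the cells gives $WF+C\eta I\in\mathcal M_{CN}$, where $W=\prod_iw(g_i)$. For large $N$, add Lemma 3(iii) with $\kappa=1-\eta$ and $\beta=1$, and use (2) to remove $F^2$. The result is $F+Ce^{-cN}I\in\mathcal M_{CN}$. ∎

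For products of simplices we construct an exact representation with entire functions and then truncate it. Let $\mathcal E$ be the algebra of real entire functions of exponential type. By Cauchy's estimates, the Taylor polynomial of degree $N$ of $f\in\mathcal E$ approximates $f$ within $(C/N)^N$ in the norm $|\cdot|$.

Let $\mathcal K$ be the set of $f\in\mathcal E$ for which, for all large $N$, there exists $f_N\in\mathcal M_{CN}$ with $|f-f_N|\le(C/N)^N$. Here $C$ may depend on $f$. This is a convex cone. It contains the affine functions that are nonnegative on $G$, and it is closed under multiplication by squares from $\mathcal E$.

The cone $\mathcal K$ also contains every $f\in\mathcal E$ that is positive on $G$. Indeed, choose a Taylor polynomial $f^\circ$ with $f^\circ>\eta:=|f-f^\circ|$ on $G$. Then $f^\circ-\eta$ lies in a fixed $\mathcal M_\rho$ by [14]. The Taylor polynomial of degree $N$ of $\eta+f-f^\circ$ lies in $\mathcal M_N$ by Lemma 3(iv).

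**Lemma 7** *Let $G$ be a product of simplices, let $b_0,\ldots,b_d$ be the barycentric coordinates of one factor $\Delta$, and let $0<\kappa<1$. There are functions $p_0,\ldots,p_d$, each a finite sum of squares in $\mathcal E$, such that $\sum_vp_v=1$ and $b_v-\kappa p_v\in\mathcal K$ for all $v$.*

**Proof.** Regard $a_v=\sin(\pi b_v/2)$ as trigonometric polynomials on the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$ with coordinates $b_1,\ldots,b_d$. The simplex $\Delta$ embeds in $\mathbb T$. By the addition formula, $1=\sin(\frac\pi2\sum_vb_v)$ lies in the ideal generated by the $a_v$. Raising this relation to the power $d+2$ gives trigonometric polynomials $c_v$ with $\sum_va_v^2c_v=1$.

Choose $\delta>0$ with $1-(d+1)\delta>\kappa$. On $\Delta$ put
$$D=\sum_l\frac{b_l^2}{b_l+\delta}\ge1-(d+1)\delta,\qquad \varphi_v=\frac{(b_v/a_v)^2}{(b_v+\delta)D}.$$
The $\varphi_v$ are continuous and positive on $\Delta$. They satisfy $\sum_va_v^2\varphi_v=1$ and $\kappa\varphi_va_v^2/b_v<1$ there. Extend them to positive continuous functions on $\mathbb T$ and divide by $\sum_la_l^2\varphi_l>0$. The identity then holds on all of $\mathbb T$.

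Approximate $\varphi_v$ uniformly by trigonometric polynomials $\psi_v$, and set
$$w_v=\psi_v+c_v\Big(1-\sum_la_l^2\psi_l\Big),\qquad p_v=a_v^2w_v,\qquad u_v=1-\kappa p_v/b_v\in\mathcal E.$$
Then $\sum_vp_v=1$. If the approximation is close enough, then $w_v>0$ on $\mathbb T$ and $u_v>0$ on $\Delta$, so that $u_v\in\mathcal K$. A strictly positive trigonometric polynomial is a sum of squares of real trigonometric polynomials, by Schmüdgen's theorem [15] applied to the torus. Hence $p_v$ is a sum of squares in $\mathcal E$. Finally,
$$b_v-\kappa p_v=b_vu_v=b_vu_v^2+\kappa p_vu_v\in\mathcal K.\qquad\blacksquare$$

**Proof of Theorem 4 for products of simplices.** By Theorem 1(a) we may assume $G=\Delta^1\times\cdots\times\Delta^k$ with $k\ge2$. Write $x=(x^1,\ldots,x^k)$. Apply Lemma 7 to each factor with $\kappa=1-1/k$, index the resulting functions by the vertices of that factor, and put $p^i=\sum_vp^i_v\,v$. Since $F$ is affine,
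$$F(x)=\sum_{i=1}^kF(p^1,\ldots,p^{i-1},x^i,p^{i+1},\ldots,p^k)-(k-1)F(p^1,\ldots,p^k).$$
Expansion over the vertices $v=(v_1,\ldots,v_k)$ of $G$ gives
$$F=\sum_v\lambda_vF(v),\qquad \lambda_v=\sum_{i=1}^k(b^i_{v_i}-\kappa p^i_{v_i})\prod_{l\ne i}p^l_{v_l}\in\mathcal K.$$
The $\lambda_v$ do not depend on $F$. Let $\lambda_{v,N}\in\mathcal M_{CN}$ be their approximants. Then $E=F-\sum_v\lambda_{v,N}F(v)$ has degree at most $CN$, and $|E|\le(C/N)^N$. Lemma 3(iv) gives $F+(C/N)^NI\in\mathcal M_{CN}$, so $\gamma_r\le r^{-cr}$ for large $r$. ∎

## 4 Obstructions to SOS representations of low degree

The three obstructions sit at a vertex of $G$, at a point outside $G$, and at infinity. Their location determines the rate.

As in the scalar lower bounds of Stengle [16] and of Baldi and Slot [2], we use classical polynomial inequalities. Suppose that a vector polynomial of degree at most $r$ is bounded by $1$ on $[-1,1]$. Its derivative is then bounded by $r/\sqrt{1-s^2}$ at $s\in(-1,1)$ (Bernstein). At $|s|\ge1$ the polynomial is bounded by $T_r(|s|)$ (Chebyshev), and $T_r(|s|)$ is at most both $(2|s|)^r$ and $e^{r\sqrt{2(|s|-1)}}$. In particular, a bound on a fixed ball in an affine subspace extends to any fixed bounded subset of that subspace, for the polynomial and its first derivatives, at the cost of a factor $C^r$. Throughout this section $r\ge1$.

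**Lemma 8** *If $G$ is not simple, there is an affine $2\times2$ matrix $F\succeq0$ on $G$ such that $F+\varepsilon I\in\mathcal P_r$ implies $\varepsilon\ge cr^{-2}$.*

**Proof.** Place a non-simple vertex at $0$. Let $K$ be its tangent cone, and call $g_i$ active if $g_i(0)=0$. We first construct a linear $F\succeq0$ on $K$ outside the closed cone
$$\mathcal S=\Big\{\sum_{i\text{ active}}g_iS_i:\ S_i\succeq0\text{ constant}\Big\}.$$
Such examples are known [7, 11]; we include a real symmetric construction.

The cone $K$ has more than $n$ extreme rays. A minimal dependent set of their generators gives a relation $\sum_{j\in A}\alpha_jd_j=\sum_{j\in B}\alpha_jd_j$ with positive coefficients and disjoint sets $A,B$. Both sets have at least two elements, since $K$ is pointed and the rays are extreme. Every face containing the rays of $A$ contains those of $B$. By minimality, no ray of $B$ lies in the span of the rays of $A$. So this span is not the span of a face.

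Adding the rays of $A$ one at a time, we find a face $f$ and an extreme ray $f'$ whose joint span is not the span of a face. Let $f''$ be the smallest face containing both. There is a linear form $\ell$ that vanishes on $f\cup f'$ but not on $f''$. Let $a$ and $b$ be the sums of the active $g_i$ that vanish on $f$ and on $f'$, respectively. Set
$$F=\begin{pmatrix}a&\theta\ell\\ \theta\ell&b\end{pmatrix}.$$
On each extreme ray either $\ell=0$ or $a,b>0$. Hence $F\succeq0$ on $K$ for a small fixed $\theta>0$.

Suppose $F=\sum g_iS_i\in\mathcal S$. The diagonal entries force $(S_i)_{12}=0$ unless $g_i$ vanishes on both $f$ and $f'$, and hence on $f''$. Then $\ell$ vanishes on $f''$, a contradiction. So $F\notin\mathcal S$.

Now let $F+\varepsilon I=\sum_Jg_JR_J^TR_J$ with $\varepsilon\le r^{-2}$. Fix $n$ linearly independent points $d\in G$ so close to $0$ that all inactive constraints are positive on the segments $[0,d]$. If $J$ contains no active index, then $\|R_J(td)\|^2\le C(\varepsilon+t)$ on $[0,1]$. Write $R_J(td)=R_J(0)+tU(t)$. Then $\|R_J(0)\|\le C\sqrt\varepsilon$, and $\|U\|\le Cr$ on $[1/(2r^2),1]$. Chebyshev's inequality gives $\|U(0)\|\le Cr$. So the linear part of $g_JR_J^TR_J$ has norm at most $Cr\sqrt\varepsilon$.

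If $J$ contains exactly one active index, the linear part of the term lies in $\mathcal S$. If it contains more, the linear part is zero. Therefore $0<\operatorname{dist}(F,\mathcal S)\le Cr\sqrt\varepsilon$. ∎

**Lemma 9** *If $G$ is simple and not a product of simplices, then for each $r$ there is a normalized $2\times2$ matrix $F$ with $F+e^{-Cr}I\notin\mathcal P_r$.*

**Proof.** We first show that some family of facet hyperplanes has a common point $p$, but no common point in $G$. Assume the contrary. Choose coordinates at a vertex so that, up to positive factors, $g_i=x_i$ for $i\le n$ and $g_j=1-\sum_ia_{ji}x_i$ for $j>n$.

If $a_{ji}\ne0$, the hyperplane $g_j=0$ meets the $i$-th axis only at $e_i/a_{ji}$. By assumption this point lies in $G$. So $a_{ji}>0$, and the point is the far endpoint of the edge on that axis. This endpoint is a simple vertex. Hence for each $i$ there is exactly one $j$ with $a_{ji}\ne0$. Grouping the variables according to $j$ exhibits $G$ as a product of simplices, which was excluded.

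Among the constraints vanishing at $p$, choose a minimal index set $J_0$ without a common zero in $G$. Pick $j\in J_0$, and put $a=g_j$ and $b=\sum_{i\in J_0\setminus\{j\}}g_i$. The zero sets of $a$ and $b$ in $G$ are disjoint nonempty faces $f$ and $f'$. Since $G$ is simple, both affine hulls contain $p$, and no $g_i$ with $i\notin J_0$ vanishes identically on either face.

Rescale $a$ and $b$ so that $a+b\ge1$ on $G$. For $0<\theta\le1$, the matrix
$$F_\theta=\begin{pmatrix}a+\theta^2&\theta\\ \theta&b+\theta^2\end{pmatrix}$$
satisfies $0\preceq F_\theta\preceq CI$ on $G$.

Suppose $F_\theta+\theta^2I=\sum_Jg_JR_J^TR_J$. If $J\cap J_0=\emptyset$, then $\|R_Je_1\|\le C\theta$ on a fixed relative ball in $f$, and $\|R_Je_2\|\le C\theta$ on one in $f'$. Both vectors therefore have norm at most $C^r\theta$ at $p$. All other weights $g_J$ vanish at $p$. The off-diagonal entry at $p$ now gives $\theta\le C_2^r\theta^2$ for a constant $C_2\ge1$. This is false for $\theta=C_2^{-r}/2$. Normalizing $F_\theta$ finishes the proof. ∎

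The last obstruction rests on the fact that a partial positive definite matrix on a cycle need not have a positive semidefinite completion; see [9].

**Lemma 10** *Let $G\subset\mathbb R^3$ be simple. Let $t$ be the constraint of a facet, and let $h_1,\ldots,h_q$ be the constraints of the adjacent facets in cyclic order, with indices modulo $q$. Let*
$$F=\operatorname{diag}(c_1h_1,\ldots,c_qh_q)+tA,\qquad c_j>0,\quad A=A^T.$$
*Suppose that no positive semidefinite matrix agrees with $A$ in all positions $(j,j)$ and $(j,j+1)$. Then $\varepsilon_r(F)\ge(Cr)^{-4r}$.*

**Proof.** Let $F+\varepsilon I=\sum_ig_iR_i^TR_i$ with $0\le\varepsilon\le1$, and let $R$ be the factor that belongs to $t$. All $R_i$ are bounded on an interior ball. So they and their first derivatives are bounded by $C^r$ on $G$.

The entry $F_{jj}$ vanishes on the edge $E_j=G\cap\{t=h_j=0\}$. For every $g_i$ other than $t$ and $h_j$, including $g_0$, this gives $\|R_ie_j\|\le C\sqrt\varepsilon$ on the middle third of $E_j$. Hence $\|R_ie_j\|\le C^r\sqrt\varepsilon$ on all of $E_j$.

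At the points of $E_j$, differentiate the entry $(j,j)$ of the representation in a fixed direction in which $t$ has slope one and $h_j$ is constant. At the vertex $z_j=E_j\cap E_{j+1}$, differentiate the entry $(j,j+1)$ in the direction in which $t$ has slope one and $h_j,h_{j+1}$ are constant. With $\eta=C^r\sqrt\varepsilon$ we obtain

$$\big|\,\|Re_j\|^2-A_{jj}\big|\le\eta\ \text{ on }E_j,\qquad \big|\langle Re_j,Re_{j+1}\rangle-A_{j,j+1}\big|\le\eta\ \text{ at }z_j. \tag{6}$$

Parametrize $E_j$ affinely by $s\in[-1,1]$, and let $\phi_j(s)$ be the restriction of $Re_j$ to this line. Fix $\Lambda\ge2$ and suppose that $\eta\le(2\Lambda r)^{-2r}$. Chebyshev's inequality, applied to $\|\phi_j\|^2-A_{jj}$, gives $\|\phi_j\|^2\le|A_{jj}|+1$ on $[-\Lambda r,\Lambda r]$. Bernstein's inequality on this long interval gives $\|\phi_j'\|\le C/\Lambda$ on $[-1,1]$.

By (6), the Gram matrix of $\phi_1(0),\ldots,\phi_q(0)$ then agrees with $A$ in the prescribed positions up to $C/\Lambda$, where $C$ does not depend on $\Lambda$. The prescribed entries of positive semidefinite matrices form a closed set, because they include the diagonal. We therefore have a contradiction for a sufficiently large fixed $\Lambda$. Hence $C^r\sqrt\varepsilon>(2\Lambda r)^{-2r}$. ∎

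For $\cos(\pi/q)<\beta<1$, let $A_{q,\beta}$ be the symmetric matrix with unit diagonal, with entries $\beta$ in the positions $(j,j+1)$ for $j<q$, with entry $-\beta$ in position $(q,1)$, and with zeros in all positions not determined by these. It satisfies the hypothesis of Lemma 10. Otherwise there would be unit vectors $u_1,\ldots,u_q,-u_1$ with all consecutive angles less than $\pi/q$, although $u_1$ and $-u_1$ form the angle $\pi$.

**Example.** On the box $[-1,1]^2\times[0,1]$ consider
$$F(x)=\operatorname{diag}(1+x_1,\,1+x_2,\,1-x_1,\,1-x_2)+\frac{x_3}4\begin{pmatrix}4&3&0&-3\\3&4&3&0\\0&3&4&3\\-3&0&3&4\end{pmatrix}.$$
At a vertex with $x_3=1$, a permutation brings $F$ into a form with $2\times2$ diagonal blocks $\succeq\frac14I$ and $\succeq\frac94I$ and an off-diagonal block of norm $\frac34$. So $F\succeq0$ on the box. Since $\frac34>\cos\frac\pi4$, Lemma 10 and Theorem 4 give $\varepsilon_r(F)=r^{-\Theta(r)}$. Thus the hierarchy does not terminate even for the matrix cube problem with three parameters.

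**Lemma 11** *If $n\ge3$ and $G$ is simple but not a simplex, there is an affine $F\succeq0$ on $G$ with $\varepsilon_r(F)\ge(Cr)^{-4r}$ for all $r$.*

**Proof.** Let first $n=3$. Consider the dual triangulation of the sphere, whose nodes are the facets of $G$ and whose triangles are the vertices of $G$. Call a 3-cycle separating if it does not bound a triangle of the triangulation. If there is no such cycle, let $t$ be any node. Otherwise, among the discs bounded by separating 3-cycles, choose one with the fewest interior nodes, and let $t$ be one of these nodes.

Two non-consecutive neighbors of $t$ are not adjacent. Indeed, together with $t$ they would form a separating 3-cycle. In the second case this cycle would lie in the chosen disc and bound a disc with fewer interior nodes. If $t$ has only three neighbors, they do not form a triangle of the triangulation, since $G$ is not a tetrahedron.

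Let $h_1,\ldots,h_q$ be the neighbors of $t$. We have shown that the $h_j$ vanishing at any vertex of $G$ belong to one consecutive pair. The corresponding principal submatrix of $A_{q,\beta}$ is positive definite. By a Schur complement argument,
$$F=M\operatorname{diag}(h_1,\ldots,h_q)+tA_{q,\beta}$$
is positive semidefinite at all vertices if $M$ is large. Now apply Lemma 10.

If $n>3$, then $G$ has a three-dimensional face $f$ that is not a simplex. Otherwise all two-dimensional faces would be triangles. Since any two edges at a vertex span such a face, a vertex and its $n$ neighbors would be pairwise adjacent. They would then exhaust the connected $n$-regular graph of $G$, and $G$ would be a simplex.

The face $f$ is simple. Let $F_f$ be the matrix constructed above for $f$, let $\pi$ be an affine projection onto the affine hull of $f$, and let $g$ be the sum of the constraints vanishing on $f$. For large $M'$, the matrix $F=F_f\circ\pi+M'gI$ is positive semidefinite at all vertices of $G$. A representation of $F+\varepsilon I$ restricts to a representation of $F_f+\varepsilon I$ on $f$ of the same order. ∎

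**Proof of Theorems 1 and 2.** Part (a) was proved in Section 2, and Theorem 4 contains the upper bounds. After scaling, Lemmas 11, 9 and 8 give the lower bounds in (b), (c) and (d), respectively. Note that $n\ge3$ in case (b). Theorem 2 follows from Lemmas 8 and 11 and from the representation $F=\sum_vb_vF(v)$ on a simplex. ∎

The statement about $\mathcal P_r$ after Theorem 1 follows as well. Lemmas 8 and 9 were proved for $\mathcal P_r$, and on a product of simplices we have $F=\sum_v\big(\prod_ib^i_{v_i}\big)F(v)\in\mathcal P_0$.

## 5 Robust LMI problem

Conservatism is often measured by inflating the uncertainty set, as in [3]. Suppose that $0$ is an interior point of $G$. Let $\vartheta_r$ be the infimum of all $\vartheta\ge1$ such that every affine $F\succeq0$ on $\vartheta G$ belongs to $\mathcal M_r$. Then
$$\gamma_r\le\vartheta_r-1\le C\gamma_r.$$
The first inequality holds because $F+\varepsilon I\succeq0$ on $(1+\varepsilon)G$ for normalized $F$. For the second, let $F\succeq0$ on $\vartheta G$ and put $H(x)=F(\vartheta x)$. Since $-cG\subset G$, we have $0\preceq H\preceq CH(0)$ on $G$, so we may assume $H(0)=I$. Then $\vartheta F=H+(\vartheta-1)I\in\mathcal M_r$ as soon as $\vartheta-1\ge C\gamma_r$. Theorem 1 therefore also classifies this measure.

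Now let $F(x,y)$ be affine in $x$ and in a design variable $y$ separately, and let $\varphi$ be an affine cost. Consider
$$t_{\rm opt}=\inf\{\varphi(y):\ F(x,y)\succeq0\text{ for all }x\in G\},\qquad t_r=\inf\{\varphi(y):\ F(\cdot,y)\in\mathcal M_r\}.$$

**Theorem 12**

* *(i) If the problem is strictly feasible and its optimum is attained, then $0\le t_r-t_{\rm opt}\le K\gamma_r$ for large $r$, where $K$ depends on the problem but not on $r$.*
* *(ii) Among the problems with $n=3$, $m=5$, matrices of size $3$ and $15$ design variables, there is a nonempty open set of data $(g_1,\ldots,g_5,F,\varphi)$ that satisfy the hypotheses of (i) and have $t_r>t_{\rm opt}$ for every $r$.*

**Proof.** (i) Let $y^*$ be optimal and let $F(\cdot,y^\circ)\succeq\mu I$ on $G$ with $\mu>0$. Let $\Lambda$ bound the norms of $F(\cdot,y^*)$ and $F(\cdot,y^\circ)$ on $G$. For large $r$ we have $\lambda:=\Lambda\gamma_r/\mu\le1$. The point $y=(1-\lambda)y^*+\lambda y^\circ$ satisfies
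$$0\preceq F(\cdot,y)-\Lambda\gamma_rI\preceq\Lambda I\quad\text{on }G.$$
By (1) and the closedness of $\mathcal M_r$, we get $F(\cdot,y)\in\mathcal M_r$. Thus $t_r-t_{\rm opt}\le\lambda(\varphi(y^\circ)-\varphi(y^*))$.

(ii) Let $G$ be the product of a triangle, with barycentric coordinates $h_1,h_2,h_3$, and the interval $0\le t\le1$. Let $v_j$ be the bottom vertex with $h_j=1$. Put $A=\delta A_{3,3/4}$, with $\delta>0$ so small that $e_je_j^T+A\succ0$ for all $j$. The matrix $A$ itself is not positive semidefinite. Let $y\in\mathbb R^{15}$ parametrize the triples $(Y_1,Y_2,Y_3)$ of symmetric $3\times3$ matrices of trace one, and set
$$F(x,y)=\sum_jh_jY_j+tA,\qquad \varphi(y)=-\sum_j(Y_j)_{jj}.$$

The robust constraint is equivalent to the six vertex constraints $Y_j\succeq0$ and $Y_j+A\succeq0$. This semidefinite program is strictly feasible and has a compact feasible set. Its unique solution is $Y_j=e_je_j^T$. Its Lagrange multipliers are unique as well. They vanish at the top vertices, and stationarity and complementarity force the value $I-e_je_j^T$ at $v_j$.

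Perturb all data slightly, keeping the notation $h_j,t,v_j$. The polytope remains a simple prism, and its vertices move continuously. By compactness and strict feasibility, optimal solutions and multipliers exist and stay uniformly bounded. As the perturbation tends to zero, their limit points satisfy the original optimality conditions. So they converge to the values above.

For all sufficiently small perturbations, the multipliers at the $v_j$ therefore have rank at least two. By complementarity, every optimal $y^*$ satisfies $F(v_j,y^*)=w_jw_j^T$ with $w_j$ close to $e_j$. With $V=(w_1\ w_2\ w_3)$ we obtain
$$V^{-1}F(x,y^*)V^{-T}=\operatorname{diag}\big(h_j/h_j(v_j)\big)+tA',$$
because the left side and the diagonal matrix agree at the three bottom vertices. The matrix $A'$ is close to $A$, so it is not positive semidefinite. Lemma 10 with $q=3$ shows that $F(\cdot,y^*)\notin\mathcal M_r$ for every $r$.

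The feasible set of each relaxation is thus a compact subset of the robust feasible set that contains no optimal point. Hence $t_r>t_{\rm opt}$. ∎

The polytopes in (ii) are simple. On this open set the relaxations therefore converge at least exponentially fast, and none of them is exact.

## References

[1] F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.*, 33, 2023.

[2] L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM J. Appl. Algebra Geom.*, 8, 2024.

[3] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12:811–833, 2002.

[4] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

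[5] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.*, 171:1–26, 1980.

[6] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190:331–360, 2021.

[7] T. Fritz, T. Netzer, and A. Thom. Spectrahedral containment and operator systems with finite-dimensional realization. *SIAM J. Appl. Algebra Geom.*, 1:556–574, 2017.

[8] S. Gribling, E. de Klerk, and J.C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

[9] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58:109–124, 1984.

[10] L. Huang. On the complexity of matrix Putinar's Positivstellensatz. *SIAM J. Optim.*, 2025.

[11] B. Huber and T. Netzer. A note on non-commutative polytopes and polyhedra. *Adv. Geom.*, 21, 2021.

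[12] K. Kellner, T. Theobald, and C. Trabandt. A semidefinite hierarchy for containment of spectrahedra. *SIAM J. Optim.*, 25:1013–1033, 2015.

[13] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 146:97–121, 2014.

[14] C.W. Scherer and C.W.J. Hol. Asymptotically exact relaxations for robust LMI problems based on matrix-valued sum-of-squares. In *Proceedings MTNS 2004*, Leuven, Belgium, 2004.

[15] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, 289:203–206, 1991.

[16] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 12:167–174, 1996.
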